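\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.5em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\EN}{\mathsf E_N}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rc}{\rho_{\mathrm c}}
\title{Minimax Acceleration on Quadratics under Independent Hessian Variation:\\ The Exact Rate and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
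\begin{document}
\maketitle

\begin{abstract}
We consider quadratic minimization in which each round of gradient
evaluations uses $b$ fresh random Hessians. The Hessians are independent,
have spectrum in $[\mu,L]$, and share a mean $H$; the minimizer is common to
all of them. Each has variance at most $\tau(H-\mu I)(LI-H)$, where
$0<\tau\le1$ and $\tau=1$ is no restriction. Put $\theta=\tau/b$. We prove that
the dimension-free minimax root-mean-square error after $N$ rounds, over all
randomized adaptive algorithms, lies between $e^{-\chi N}$ and $2e^{-\chi N}$,
where
\[
 \cosh\chi+\theta\sinh\chi=\frac{L+\mu}{L-\mu}.
\]
The upper bound comes from an explicit heavy-ball recurrence. For $N\ge3$ and
$\theta<1$, this recurrence is exactly minimax if and only if $\theta\le\mu/L$.
Every fixed-coefficient method with the Chebyshev terminal polynomial is worse
by a factor exponential in $N$. The lower bounds allow each Hessian to be
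queried at many points within its round. If the Hessians commute and
$\theta<1$, such queries give a strictly better rate, which we also determine.
\end{abstract}

\section{Introduction}

\subsection{The question}

Fix $0<\mu<L$ and write
\[
 \kappa=\frac L\mu,\qquad \Delta=L-\mu,\qquad z_0=\frac{L+\mu}\Delta,\qquad
 \epsilon_N^\star=\frac1{T_N(z_0)},\qquad
 \rho_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
where $T_N$ is the Chebyshev polynomial. When the Hessian is constant, with
spectrum in $[\mu,L]$, the Chebyshev method reduces the error by
$\epsilon_N^\star\in[\rho_0^N,2\rho_0^N]$ in $N$ steps, and this is optimal in high
dimension \cite{Nem}.

Pasechnyuk-Vilensky and Tak\'a\v c \cite{PartI,PartII,GV} ask how one should
accelerate when the Hessian changes from step to step. They require the
terminal polynomial to remain the Chebyshev one, and they minimize the
first-order response to the changes over fixed-coefficient methods. This
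leaves open what happens when the variation has finite size. How small can
the error then be made by any algorithm? Should the Chebyshev polynomial be
kept? Does long memory help?

We answer these questions for independent variation inside $[\mu,L]$. In round
$t$, the algorithm receives gradients $H_{t,i}(x-x_*)$, $1\le i\le b$, at points
$x$ of its choice. The $H_{t,i}$ are independent random symmetric matrices with
\begin{equation}\label{eq:class}
 \mu I\preceq H_{t,i}\preceq LI,\qquad \Ex H_{t,i}=H,\qquad
 \Ex(H_{t,i}-H)^2\preceq\tau\,(H-\mu I)(LI-H).
\end{equation}
For $\tau=1$ the third condition follows from the first two, by taking the
expectation of $(H_{t,i}-\mu I)(LI-H_{t,i})\succeq0$; this is the Bhatia--Davis
inequality \cite{BD}. Thus $\tau\in(0,1]$ is the permitted fraction of the largest
possible variance, and $\tau\downarrow0$ is the classical problem.

\subsection{Main results}

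Let $\EN$ be the minimax root-mean-square value of $\|\hat x-x_*\|/\|x_0-x_*\|$
after $N$ rounds, over all dimensions and all randomized adaptive algorithms.
An algorithm may query any fixed number of points per round, but it cannot use
the matrices of a past round again (Definition~\ref{def:model}). Put
\begin{equation}\label{eq:parameters}
 \theta=\frac\tau b,\qquad \beta=\frac{1-\theta}{1+\theta},\qquad
 \rho=e^{-\chi}=\frac{1+\theta}{z_0+\sqrt{z_0^2-1+\theta^2}} .
\end{equation}
Equivalently, $\chi$ is the positive root of $\cosh\chi+\theta\sinh\chi=z_0$. Define
\begin{equation}\label{eq:F}
 F_0=1,\qquad F_1=z,\qquad F_{k+1}=(1+\beta)zF_k-\beta F_{k-1}.
\end{equation}
These polynomials interpolate between $T_k$ at $\theta=0$ and $z^k$ at $\theta=1$.

\begin{theorem}[Minimax error]\label{thm:main}
Let $N,b\ge1$ and $0<\tau\le1$. In the model \eqref{eq:class}:
\begin{enumerate}
\item For every $\theta$,
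\[
 \rho^N\le\EN\le\frac1{F_N(z_0)}
 \le\Bigl(1+\frac{\beta(1-\rho^2)}{1-\beta^2\rho^2}\Bigr)\rho^N\le2\rho^N .
\]
The number $1/F_N(z_0)$ is the worst-case error of the heavy-ball recurrence
\eqref{eq:method}, which queries one point per round. The lower bound $\rho^N$
also holds if the $H_{t,i}$ must be identically distributed.
\item If $\theta\le1/\kappa$ or $\theta=1$, then $\EN=1/F_N(z_0)$.
\item If $1/\kappa<\theta<1$ and $N\ge3$, then $\EN<1/F_N(z_0)$.
\end{enumerate}
\end{theorem}

So memory, adaptivity and extra query points together gain at most a factor
of two in the error over a two-step recurrence. Below the threshold
$\theta=1/\kappa$ they gain nothing. By contrast, keeping the Chebyshev polynomial
has an exponential cost.

\begin{corollary}[The cost of Chebyshev exactness]\label{cor:exactness}
In the model \eqref{eq:class}, every fixed-coefficient method with terminal
polynomial $T_N/T_N(z_0)$, of any memory, has worst-case error at least
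$(1+\theta)^{N-1}\epsilon_N^\star$. The corresponding rate $(1+\theta)\rho_0$ is strictly
larger than $\rho$, and it exceeds one if $\theta>2/(\sqrt\kappa-1)$.
\end{corollary}

\begin{corollary}[Rounds against samples]\label{cor:tradeoff}
Let $\tau=1$ and $0<\varepsilon<1$. Let $N$ be the least number of rounds with
$\EN\le\varepsilon$ at constant batch size $b$, and put $M=bN$. Then
$\chi^{-1}\log\frac1\varepsilon\le N\le\lceil\chi^{-1}\log\frac2\varepsilon\rceil$. With
$N_0=\frac12\sqrt\kappa\log\frac1\varepsilon$ and $M_0=\frac12\kappa\log\frac1\varepsilon$,
\[
 \lim_{\varepsilon\to0}\Bigl[\Bigl(\frac{N_0}N\Bigr)^2+\frac{M_0}M\Bigr]
 \longrightarrow1\qquad(\kappa\to\infty),\quad\text{uniformly in }b.
\]
\end{corollary}

The first-order lower bounds of \cite{PartII} are realized by scalar
perturbations. Theorem~\ref{thm:main} needs noncommuting ones. Let
$\EN^{\rm com}$ be the minimax error when all $H_{t,i}$ are diagonal in one
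deterministic orthonormal basis, unknown to the algorithm.

\begin{theorem}[Commuting Hessians]\label{thm:commuting}
Put
\[
 \rc^2=\frac{\rho_0^2}{1-\theta}\quad\text{if }2\theta<1-\rho_0^2,\qquad
 \rc^2=\frac\theta{\theta+z_0^2-1}\quad\text{otherwise}.
\]
Then $\rc^N\le\EN^{\rm com}\le2\rho_0^{-1}\sqrt{N+1}\,\rc^N$, and $\rc<\rho$ whenever
$\theta<1$. The method that gives the upper bound queries a number of points per
round that grows with $N$.
\end{theorem}

\subsection{Structure of the argument}

The proof of Theorem~\ref{thm:main} has four steps, none computer-assisted.

{Step 1: from algorithms to a distance} (Section~\ref{sec:reduction}).
After a random rotation, no algorithm comes closer to $x_*$ than the span of
the time-ordered products of the Hessians applied to $x_*$.

{Step 2: an energy} (Section~\ref{sec:energy}). The recurrence \eqref{eq:F}
dissipates a quadratic form. For $\beta$ as in \eqref{eq:parameters}, the
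dissipation equals the largest energy that the variation can inject.

{Step 3: the recurrence as a dual vector} (Section~\ref{sec:lower}). We build
Hessians whose fluctuations send each vector to new orthogonal directions with
a prescribed spectral measure. For suitable measures, the recurrence itself
produces a vector orthogonal to the span of step 1. Step 2 bounds its norm.

{Step 4: positivity} (Section~\ref{sec:measures}). The measures solve moment
problems. One is always solvable and gives $\rho^N$. The other gives the exact
value for $\theta\le1/\kappa$. Its failure above the threshold indicates how to
improve the method.

Section~\ref{sec:commuting} explains the commuting case. The longer proofs are
in the appendices.

\subsection{Related work}

The sine--Jacobi recurrence of \cite{PartI} is shown in \cite{PartII} to have
asymptotically minimal first-order gain, within a factor $1.000004$, among
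Chebyshev-exact two-step recurrences with positive steps and nonnegative
momentum. The exact first-order optimum for arbitrary memory is found in
\cite{GV}. Those gains use an unweighted norm on the perturbations, whereas the
variance in \eqref{eq:class} vanishes at the ends of the spectrum. Our results do
not bear on the optimality hypothesis of \cite{PartII}.

For noiseless oracles, exact minimax values are known for quadratics
\cite{Nem} and for smooth strongly convex functions \cite{TD,DT}. For minibatch
gradients under interpolation, Woodworth and Srebro \cite{WS} obtain
$O((\sqrt\kappa+\kappa/b)\log\frac1\varepsilon)$ rounds on a class of convex losses much
larger than ours, with nearly matching lower bounds and unspecified constants
in the exponents. Stochastic and momentum methods on quadratics are analyzed
in \cite{Jain,MBB,BCW,GD}, and lower bounds specific to heavy ball are given in
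\cite{MMNK}. Yarotsky \cite{Yar} describes stationary methods with memory by
contours in the complex plane. For the class \eqref{eq:class}, we add the exact
exponent and the exact finite-horizon value, against all algorithms.

Several tools are borrowed. Step 1 adapts the reduction of adaptive algorithms
to Krylov spaces \cite{Nem,Chewi}, using the conditioning of Haar matrices as in
\cite{RSF}. When $1/\beta$ is an integer, the $F_k$ are the spherical functions of a
regular tree \cite{FTP}, and Lemma~\ref{lem:stationary} reflects Haagerup's
theorem that $\rho^{\rm distance}$ is positive definite \cite{Haa}.
Lemma~\ref{lem:finite} is an analogue of the Fej\'er--P\'olya convexity criterion.
Theorem~\ref{thm:commuting} uses polarization and the classical integral formula
for the Bombieri norm.

\section{From algorithms to a distance problem}\label{sec:reduction}

\begin{definition}[Instances and algorithms]\label{def:model}
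An instance consists of a dimension $d$, a nonzero $x_*\in\R^d$, and independent
random symmetric matrices $H_{t,i}$, $0\le t<N$, $1\le i\le b$, that satisfy
\eqref{eq:class} for some $H$. An algorithm knows $d,\mu,L,\tau,b,N$ and starts from
$x_0=0$. In round $t$ it chooses $\ell$ points, as measurable functions of its
random seed and of the answers from earlier rounds. It then receives
$H_{t,i}(x-x_*)$ for every chosen point $x$ and every $i$. The width $\ell$ is
arbitrary but independent of $d$. After $N$ rounds the algorithm outputs
$\hat x$, and
\[
 \EN=\inf_{\text{algorithms}}\ \sup_{\text{instances}}
 \frac{(\Ex\|\hat x-x_*\|^2)^{1/2}}{\|x_*\|}.
\]
\end{definition}

Put $Z_{t,i}=z_0I-2H_{t,i}/\Delta$ and $Z_t=b^{-1}\sum_iZ_{t,i}$. Condition
\eqref{eq:class} says that the $Z_{t,i}$ are symmetric contractions with a common
mean $\bar Z$ and variance at most $\tau(I-\bar Z^2)$. In this form it does not
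involve $\mu$ or $L$. Define the random subspaces
\[
 \KK_0=\{0\},\qquad \KK_{t+1}=\KK_t+\sum_{i=1}^bH_{t,i}(\R x_*+\KK_t).
\]

An {ordered polynomial} $P$ is a formal real linear combination of $I$ and
the products $Z_{t_k,i_k}\cdots Z_{t_1,i_1}$ with $t_1<\dots<t_k$. Its {terminal
polynomial} $p(z)$ is obtained by replacing every factor by $z$. Expanding in
the $H_{t,i}$ shows that
\[
 x_*+\KK_N=\{Px_*:\ p(z_0)=1\}.
\]
A {fixed-coefficient method} is an algorithm with $x_*-\hat x=Px_*$ for one
such $P$. This includes the methods of \cite{PartI,PartII,GV}, run on batch
averages. Every $P$ with $p(z_0)=1$ is realized by an algorithm: the answers at
$0$ and at a known vector $y$ determine $H_{t,i}x_*$ and $H_{t,i}y$, so all the
products spanning $\KK_N$ can be computed with finite width.

\begin{proposition}[Reduction]\label{prop:reduction}
For every instance with $\|x_*\|=1$,
\[
 \EN^2\ge\Ex\dist(x_*,\KK_N)^2 .
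\]
The same holds within the subclass of identically distributed instances, and
within the subclass of commuting instances.
\end{proposition}

The proof is in Appendix~\ref{app:reduction}.

\section{The recurrence and its energy}\label{sec:energy}

Let $V_k$ satisfy the recurrence in \eqref{eq:F} with $V_{-1}=0$ and $V_0=1$. For
$k\ge0$,
\begin{equation}\label{eq:FV}
 F_k=V_k-\beta zV_{k-1},\qquad F_{k+1}=zV_k-\beta V_{k-1},\qquad
 F_k-F_{k+2}=(1+\beta)(1-z^2)V_k .
\end{equation}
In each identity, both sides satisfy the recurrence and agree at $k=0,1$. Put
$v_t=V_t(z_0)$, which is positive for $t\ge0$, and let
$g_t=b^{-1}\sum_iH_{t,i}(x_t-x_*)$. With $x_{-1}=x_0$, the method is
\begin{equation}\label{eq:method}
\begin{aligned}
 x_{t+1}&=x_t-\frac{2(1+\beta)v_t}{\Delta v_{t+1}}\,g_t
   +\frac{\beta v_{t-1}}{v_{t+1}}(x_t-x_{t-1})\qquad(0\le t\le N-2),\\
 \hat x&=x_{N-1}-\frac{2v_{N-1}}{\Delta F_N(z_0)}\,g_{N-1}
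   +\frac{\beta v_{N-2}}{F_N(z_0)}(x_{N-1}-x_{N-2}).
\end{aligned}
\end{equation}
Its step sizes are positive and its momentum coefficients are nonnegative.
Only the last step depends on $N$.

\begin{lemma}[Energy]\label{lem:energy}
Let $Z$ be a self-adjoint contraction on a real Hilbert space, and let
$D=(I-Z^2)^{1/2}$. Suppose that $u_{-1}=0$ and, for $0\le t<N$,
\begin{equation}\label{eq:u}
 u_{t+1}=(1+\beta)(Zu_t+\xi_t)-\beta u_{t-1},\qquad
 \xi_t\perp Zu_t-\beta u_{t-1},\qquad \|\xi_t\|^2\le\theta\|Du_t\|^2 .
\end{equation}
Put $r_t=u_t-\beta Zu_{t-1}$ and $Q_t=\|r_t\|^2+\beta^2\|Du_{t-1}\|^2$. Then
\[
 Q_{t+1}\le Q_t,\qquad
 \|Zu_t+\xi_t-\beta u_{t-1}\|^2\le Q_t-(1-\theta)\|Du_t\|^2 .
\]
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
 Q_t=\|u_t\|^2-2\beta\ip{Zu_t}{u_{t-1}}+\beta^2\|u_{t-1}\|^2
 =\|Zu_t-\beta u_{t-1}\|^2+\|Du_t\|^2 .
\]
This proves the second inequality. The first follows from
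$r_{t+1}=Zu_t-\beta u_{t-1}+(1+\beta)\xi_t$ and $(1+\beta)^2\theta+\beta^2=1$.
\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
The worst-case error of \eqref{eq:method} is $1/F_N(z_0)$.
\end{proposition}

\begin{proof}
Work in the space of square-integrable random vectors, with $Z=\bar Z$. The
vectors $u_t=v_t(x_*-x_t)$ satisfy the recurrence in \eqref{eq:u} with
$\xi_t=(Z_t-Z)u_t$. The other two conditions hold because $u_t$ and $u_{t-1}$ are
independent of $Z_t$, and $\Ex(Z_t-Z)^2\preceq\theta D^2$. Moreover,
\[
 F_N(z_0)(x_*-\hat x)=Zu_{N-1}+\xi_{N-1}-\beta u_{N-2}.
\]
By Lemma~\ref{lem:energy}, its squared norm is at most $Q_0=\|x_*\|^2$. Equality
holds for $H_{t,i}=\mu I$, since $F_N(1)=1$.
\end{proof}

We shall use the solution of \eqref{eq:u} in terms of its inputs $w_0=u_0$ and
$w_{s+1}=(1+\beta)\xi_s$. By linearity and \eqref{eq:FV},
\begin{equation}\label{eq:expansion}
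 u_t=\sum_{s=0}^tV_{t-s}(Z)w_s,\qquad
 r_j=\sum_{s=0}^{\min(j,N)}F_{j-s}(Z)w_s .
\end{equation}
For $j>N$ the second formula is the definition of $r_j$.

\section{A lower bound by orthogonality}\label{sec:lower}

Proofs for this section are in Appendices~\ref{app:instance}--\ref{app:main}.

\subsection{Hessians with prescribed fluctuations}

\begin{proposition}[The hard instance]\label{prop:instance}
Let $\sigma_0,\dots,\sigma_N$ be finitely supported probability measures on $[-1,1]$,
and let $\varepsilon>0$. There are an instance with $\|x_*\|=1$ and a deterministic
symmetric contraction $Z$ with the following property, where $D=(I-Z^2)^{1/2}$.
With probability at least $1-\varepsilon$, there are $Z$-invariant subspaces
$\HH_0\subset\dots\subset\HH_N$ such that $x_*\in\HH_0$, each $B_{t,i}=Z_{t,i}-Z$ maps
$\HH_t$ into $\HH_{t+1}\ominus\HH_t$, and
\begin{equation}\label{eq:gram}
 \ip{f(Z)x_*}{x_*}=\int f\dd\sigma_0,\qquad
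 \ip{f(Z)B_{t,i}u}{B_{t,i'}u'}=\tau\delta_{ii'}\ip{Du}{Du'}\int f\dd\sigma_{t+1}
\end{equation}
for all polynomials $f$ and all $u,u'\in\HH_t$. If $\sigma_1=\dots=\sigma_N$, the matrices
$H_{t,i}$ can be taken identically distributed.
\end{proposition}

Fix an outcome in this event and run \eqref{eq:u} with $u_0=x_*$ and
$\xi_t=(Z_t-Z)u_t$. Then $u_t\in\HH_t$, $\xi_t\in\HH_{t+1}\ominus\HH_t$, and
$\|\xi_t\|^2=\theta\|Du_t\|^2$. Lemma~\ref{lem:energy} therefore applies to this single
outcome and gives
\begin{equation}\label{eq:rnorm}
 \|r_N\|\le1 .
\end{equation}

\begin{lemma}[One round]\label{lem:round}
For $0\le t<N$, $j\ge t+1$, $1\le i\le b$ and $u\in\HH_t$,
\[
 (1+\beta)\ip{r_j}{Z_{t,i}u}=\ip{r_{j+1}+\beta r_{j-1}}u
 +(1-\beta)\ip{r_t-r_{t+2}}u\int F_{j-t-1}\dd\sigma_{t+1}.
\]
\end{lemma}

The identity holds for every $u\in\HH_t$, whether or not the recurrence visits it.
This is why one trajectory controls all algorithms.

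\subsection{Two moment problems}\label{sec:measures}

\begin{lemma}[Stationary measure]\label{lem:stationary}
There is a finitely supported probability measure $\sigma$ on $[-1,1]$ with
$\int F_k\dd\sigma=\rho^k$ for $0\le k\le2N$.
\end{lemma}

\begin{lemma}[Finite-horizon measures]\label{lem:finite}
Assume $\theta\le1/\kappa$, that is, $\beta z_0\ge1$. Let $n\ge1$, and let
$f_0,\dots,f_n\ge0$ satisfy $f_0=1$, $f_{n-1}\ge f_n$ and
\[
 f_{k-1}+\beta f_{k+1}=(1+\beta)z_0f_k\qquad(0<k<n).
\]
There is a probability measure $\sigma$ on the zeros of $F_{n+1}-F_{n-1}$ in $[-1,1]$
with $\int F_k\dd\sigma=f_k$ for $0\le k\le n$.
\end{lemma}

We use two choices of measures in Proposition~\ref{prop:instance}.
\begin{itemize}
\item[(a)] Every $\sigma_t$ is the measure of Lemma~\ref{lem:stationary}. Put
$c_j=\rho^j$.
\item[(b)] Assume $\theta\le1/\kappa$. For $t<N$, let $\sigma_t$ be the measure of
Lemma~\ref{lem:finite} with $n=N-t$ and
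\[
 f_k=\frac{F_{n-k}(z_0)}{F_n(z_0)}\quad\text{if }t=0,\qquad
 f_k=\frac{v_{n-1-k}}{v_{n-1}}\quad\text{if }t\ge1 .
\]
Let $\sigma_N$ be any point mass. Put $c_j=F_{N-j}(z_0)/F_N(z_0)$ for $j\le N$, and
$c_{N+1}=c_{N-1}$.
\end{itemize}

\begin{proposition}[Orthogonality]\label{prop:orthogonality}
For either choice, $r_N\perp\KK_N$ and $\ip{r_N}{x_*}=c_N$ on the event of
Proposition~\ref{prop:instance}. Hence $\dist(x_*,\KK_N)\ge c_N$ there.
\end{proposition}

For $N\ge3$, the measure $\sigma_{N-2}$ in (b) lives on $\{-1,0,1\}$, and its mass at
$-1$ is a positive multiple of $\beta z_0-1$. When this number is negative, the last
three rounds of \eqref{eq:method} can be improved.

\begin{proposition}[Sharpness of the threshold]\label{prop:strict}
If $N\ge3$ and $1/\kappa<\theta<1$, some fixed-coefficient method has worst-case error
smaller than $1/F_N(z_0)$.
\end{proposition}

\section{Commuting Hessians}\label{sec:commuting}

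A polynomial $p$ of degree at most $N$ has a unique {polarization}: a
symmetric polynomial $P$ in $N$ variables, affine in each, with
$P(z,\dots,z)=p(z)$. Substituting $Z_0,\dots,Z_{N-1}$ gives an ordered polynomial.
The upper bound of Theorem~\ref{thm:commuting} is obtained by polarizing
$T_n/T_n(z_0)$ for a suitable $n\le N$. If $2\theta\le1-\rho_0^2$, then $n=N$. In this
range a Chebyshev-exact method has the optimal rate on commuting instances,
although Corollary~\ref{cor:exactness} excludes this on general ones. The proof is
in Appendix~\ref{app:commuting}.

\section{Discussion}

For $\kappa=10^4$, $\tau=1$ and $b=100$, the optimal exponent is $\chi\approx0.0124$ per
round. A constant Hessian allows $0.0200$, commuting Hessians allow $0.0150$,
and no Chebyshev-exact fixed-coefficient method exceeds $0.0101$ on general
instances.

The results have the following limits. For $1/\kappa<\theta<1$, the finite-horizon
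value is determined only within the factor in Theorem~\ref{thm:main}(i). The
instances that prove the exact value for $\theta\le1/\kappa$ have laws that depend on
the round, and all our hard instances have very large dimension. The ban on
reusing a past matrix is essential, since the Chebyshev method could otherwise
be run on one frozen Hessian. Finally, the variation along a nonquadratic
trajectory is neither independent nor centered, so the upper bound does not
apply to it.

\appendix

\section{The reduction to a distance}\label{app:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Fix an algorithm of width $\ell$ and an instance in $\R^d$. For large $m$ and a unit
vector $e\in\R^m$, put $\widetilde H_{t,i}=H_{t,i}\otimes I_m$ and $\tilde x_*=x_*\otimes e$.
Let $O$ be an independent Haar-distributed orthogonal matrix of size $dm$. For
each fixed $O$, the matrices $O\widetilde H_{t,i}O^T$ and the vector $O\tilde x_*$ form an
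instance. It is identically distributed, or commuting, if the original one is.
So it suffices to bound the squared error averaged over $O$.

{Revealing the rotation.} Condition on the $H_{t,i}$ and on the seed. In round
$t$, first reveal $\tilde x=O^Tx$ for the $\ell$ chosen points, one at a time. Only
then reveal the answers $O\tilde g$, where $\tilde g=\widetilde H_{t,i}(\tilde x-\tilde x_*)$.
Treat the output as one point of round $N$, so that there are $n=\ell N+1$ points
in all.

Each step applies $O$ or $O^T$ to a vector determined by what has been revealed.
At each step $O$ is known on the span $S$ of the vectors $\tilde x,\tilde g$ handled
so far. By induction and the invariance of Haar measure, its restriction to
$S^\perp$ is conditionally a uniformly distributed isometry onto $(OS)^\perp$. A new
$\tilde x$ is therefore a known vector of $S$ plus a vector of known length and
uniform direction in $S^\perp$. Without changing the law of the run, we may
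generate the $k$th such direction by projecting $G_k$ onto $S^\perp$ and normalizing.
Here $G_1,\dots,G_n$ are independent standard Gaussian vectors, independent of
the $H_{t,i}$. The $k$th point then lies in $S+\R G_k$.

{Removing the random directions.} Write $G_k=\sum_{j=1}^de_j\otimes G_{kj}$, with the
standard basis $e_j$ of $\R^d$. Let $\Pi$ project $\R^m$ onto the orthogonal
complement of all the $G_{kj}$. Then $I\otimes\Pi$ annihilates every $G_k$ and commutes
with every $\widetilde H_{t,i}$. By induction in the order of revelation, it maps the
points $\tilde x$ of round $t$ into $\KK_t\otimes\Pi e$, and the vectors $\tilde g$ of round
$t$ into $\KK_{t+1}\otimes\Pi e$. For the output this gives
\[
 \|\tilde x-\tilde x_*\|\ge\|(I\otimes\Pi)(\tilde x-\tilde x_*)\|
 \ge\dist(x_*,\KK_N)\,\|\Pi e\| .
\]
The two factors are independent, and $\Ex\|\Pi e\|^2=1-dn/m$. Let $m\to\infty$.
\end{proof}

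\section{The hard instance}\label{app:instance}

\begin{proof}[Proof of Proposition~\ref{prop:instance}]
{The space.} Take disjoint alphabets $A_0,\dots,A_{N-1}$ of size $n$, and attach
the measure $\sigma_a=\sigma_{t+1}$ to each letter $a\in A_t$. If $\sigma_1=\dots=\sigma_N$, take all
the alphabets equal instead. For each word $\mathbf a=(a_1,\dots,a_l)$ of distinct
letters, $l\ge0$, put
\[
 \HH_{\mathbf a}=L^2(\sigma_0\otimes\sigma_{a_1}\otimes\dots\otimes\sigma_{a_l}).
\]
The orthogonal sum of these spaces is finite-dimensional. Let $Z$ act on each
summand as multiplication by the last variable. Let $x_*$ be the constant
function $1$ in the summand of the empty word.

For a letter $a$, let $E_a$ project onto the words that do not contain $a$, and
let $\Pi_a$ project onto the words that end in $a$. Both commute with $Z$, and the
$\Pi_a$ have orthogonal ranges. For $h\in\HH_{\mathbf a}$, put
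$W_ah=h\otimes1\in\HH_{\mathbf aa}$ if $a\notin\mathbf a$, and $W_ah=0$ otherwise. Then
\begin{equation}\label{eq:W}
 W_a=\Pi_aW_aE_a,\qquad W_a^Tf(Z)W_{a'}=\delta_{aa'}\Bigl(\int f\dd\sigma_a\Bigr)E_a .
\end{equation}

{The matrices.} For $s=\pm1$ define
\[
 R_{a,s}=Z+sX_a+C_a,\qquad X_a=\sqrt\tau\,(W_aD+DW_a^T),\qquad
 C_a=-Z\Pi_a-W_aZW_a^T .
\]
Identify $\ran W_a$ with $\ran E_a$ through $W_a$. On their sum, $R_{a,s}$ acts as
\[
 \begin{pmatrix}Z&s\sqrt\tau D\\ s\sqrt\tau D&-Z\end{pmatrix},
\]
whose square is block diagonal with blocks $Z^2+\tau D^2\preceq I$. It vanishes on
$\ran\Pi_a\ominus\ran W_a$ and equals $Z$ on the remaining words. Hence $R_{a,s}$ is a
symmetric contraction.

We have $C_a=\Pi_aC_a\Pi_a$ and $\|C_a\|\le2$. Since $W_aDW_a=0$, also
$X_a^2=\tau(DE_aD+W_aD^2W_a^T)\preceq\tau D^2+\Pi_a$. Let $R_t=R_{a,s}$, with $a$ uniform
on $A_t$ and $s$ an independent uniform sign. The terms odd in $s$ have mean
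zero, so
\[
 \|\Ex R_t-Z\|\le\frac2n,\qquad \Ex(R_t-Z)^2\preceq\tau D^2+\frac5nI .
\]

{Correcting the mean.} Fix $0<\eta<\frac12$. Independently for each $(t,i)$, let
$Z_{t,i}$ be a fresh copy of $R_t$ with probability $1-\eta$, and otherwise the
deterministic matrix
\[
 Y_t=(1-\tau)Z-\frac{1-\eta}\eta(\Ex R_t-Z).
\]
For large $n$, $Y_t$ is a contraction. The mean is $\bar Z=(1-\eta\tau)Z$ for every
$t$. For fixed $\eta$, the variance is at most
\[
 \Ex(Z_{t,i}-Z)^2\preceq(1-\eta)\tau D^2+\eta\tau^2Z^2+O(1/n)I .
\]
The permitted variance $\tau(I-\bar Z^2)$ exceeds the first two terms on the right
by
\[
 \eta\tau D^2+\eta\tau^2(1-\eta\tau)Z^2\succeq\tfrac12\eta\tau^2I .
\]
Thus the matrices $H_{t,i}=\frac\Delta2(z_0I-Z_{t,i})$ form an instance for large $n$.
They are identically distributed if the alphabets coincide.

{The event.} With probability at least $1-bN\eta-(bN)^2/n$, no $Y_t$ is drawn
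and all drawn letters are distinct. Choose $\eta$ and then $n$ so that this is at
least $1-\varepsilon$. Let $\HH_t$ be the sum of the $\HH_{\mathbf a}$ over the words whose
letters were all drawn before round $t$. If $Z_{t,i}=R_{a,s}$ and $u\in\HH_t$, then
$E_au=u$ and $\Pi_au=0$. Hence
\[
 B_{t,i}u=s\sqrt\tau\,W_aDu\in\HH_{t+1}\ominus\HH_t ,
\]
and \eqref{eq:W} gives \eqref{eq:gram}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For $s\ge1$, the $s$th term of either sum in \eqref{eq:expansion} lies in
$\HH_s\ominus\HH_{s-1}$. So only the terms with $s\le t$ contribute to an inner product
with $u$ or $Zu$. For these terms $j-s\ge1$, and \eqref{eq:F} gives
\[
 (1+\beta)\ip{r_j}{Zu}=\ip{r_{j+1}+\beta r_{j-1}}u .
\]
Only the term $s=t+1$ contributes to $\ip{r_j}{B_{t,i}u}$. Since
$w_{t+1}=(1+\beta)b^{-1}\sum_{i'}B_{t,i'}u_t$ and $(1+\beta)\theta=1-\beta$, \eqref{eq:gram} gives
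\[
 \ip{r_j}{B_{t,i}u}=(1-\beta)\ip{D^2u_t}u\int F_{j-t-1}\dd\sigma_{t+1}.
\]
Finally, $(1+\beta)\ip{D^2u_t}u=\ip{r_t-r_{t+2}}u$ by the last identity in \eqref{eq:FV}.
\end{proof}

\section{The measures and the orthogonality relation}\label{app:measures}

Put $\mathsf p=1/(1+\beta)$ and $\mathsf q=\beta/(1+\beta)$.

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
Let $J$ be the symmetric tridiagonal matrix on $\ell^2(\{0,1,\dots\})$ with
\[
 J_{00}=\rho,\qquad J_{11}=-\mathsf q\rho,\qquad J_{01}=\sqrt{\mathsf q(1-\rho^2)},\qquad
 J_{k,k+1}=\sqrt{\mathsf{pq}}\quad(k\ge1),
\]
and all other diagonal entries zero. The quadratic form of its leading
$2\times2$ block is that of a reflection, evaluated at $(h_0,\sqrt{\mathsf q}\,h_1)$. Hence
\[
 |\ip{Jh}h|\le h_0^2+\mathsf qh_1^2+\sum_{k\ge1}(\mathsf ph_k^2+\mathsf qh_{k+1}^2)=\|h\|^2 .
\]
For small $\zeta>0$ put $y=\mathsf p/\zeta+\mathsf q\zeta$. Let $\Gamma_k$ be the first diagonal entry
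of the resolvent at $y$ of $J$ with its first $k$ rows and columns deleted. By
the Schur complement formula, $\Gamma_2$ is the small root of
$1/\Gamma=y-\mathsf{pq}\Gamma$, so $\Gamma_2=\zeta/\mathsf p$. Two more applications give
\[
 \frac1{\Gamma_1}=\frac{\mathsf p(1+\beta\rho\zeta)}\zeta,\qquad
 \frac1{\Gamma_0}=y-\rho-\mathsf q(1-\rho^2)\Gamma_1
 =\frac{\mathsf p(1-\beta^2\zeta^2)(1-\rho\zeta)}{\zeta(1+\beta\rho\zeta)} .
\]
By \eqref{eq:F},
\[
 \sum_{k\ge0}F_k(z)\zeta^k=\frac{1-\beta z\zeta}{1-(1+\beta)z\zeta+\beta\zeta^2}
 =\mathsf q+\frac{\mathsf p^2(1-\beta^2\zeta^2)}{\zeta(y-z)} .
\]
Substituting $J$ for $z$ yields
\[
 \sum_{k\ge0}F_k(J)_{00}\,\zeta^k=\mathsf q+\mathsf p\,\frac{1+\beta\rho\zeta}{1-\rho\zeta}
 =\frac1{1-\rho\zeta}.
\]
Thus $F_k(J)_{00}=\rho^k$. The leading section of $J$ of size $2N+1$ is a contraction
with the same moments at the index $0$ up to degree $2N$. Let $\sigma$ be its
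spectral measure at that index.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Here $\beta>0$. Consider the Markov matrix $\mathsf P$ on $\{0,\dots,n\}$ given by
\[
 (\mathsf Ph)_0=h_1,\qquad (\mathsf Ph)_k=\mathsf ph_{k+1}+\mathsf qh_{k-1}\quad(0<k<n),\qquad
 (\mathsf Ph)_n=h_{n-1}.
\]
It is an irreducible birth--death chain. It is therefore self-adjoint for the
inner product weighted by its stationary law, and its eigenvalues lie in
$[-1,1]$. By the first $n$ rows, an eigenvector for $x$ is a multiple of
$\phi_x=(F_k(x))_{k=0}^n$. The last row says $xF_n(x)=F_{n-1}(x)$, which gives
$F_{n+1}(x)=F_{n-1}(x)$.

Expand $f=\sum_x\omega_x\phi_x$ in this orthogonal basis. The signed measure
$\sigma=\sum_x\omega_x\delta_x$ has the required moments and total mass $f_0=1$. It remains to
show that $\ip f{\phi_x}\ge0$. This is clear for $\phi_1=\mathbf1$. For $x<1$,
\[
 (1-x)\ip f{\phi_x}=\ip{\mathsf Pf-f}{\mathbf1-\phi_x}.
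\]
The vector $\mathbf1-\phi_x$ vanishes at the index $0$. It is nonnegative, because
$|F_k|\le1$ on $[-1,1]$ by Lemma~\ref{lem:energy} with $Z=x$, $u_0=1$ and $\xi_t=0$.
Finally, $(\mathsf Pf)_n=f_{n-1}\ge f_n$, and for $0<k<n$,
\[
 (\mathsf Pf)_k=\frac{f_{k+1}+\beta f_{k-1}}{1+\beta}
 \ge\beta\,\frac{f_{k-1}+\beta f_{k+1}}{1+\beta}=\beta z_0f_k\ge f_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orthogonality}]
Put $j_t=2N-t$ in case (a) and $j_t=N$ in case (b). For $0\le t<N$ and
$t+1\le j\le j_{t+1}$, we claim that
\begin{equation}\label{eq:c}
 c_{j-1}+\beta c_{j+1}=(1+\beta)z_0c_j,\qquad
 (c_t-c_{t+2})\int F_{j-t-1}\dd\sigma_{t+1}=c_{j-1}-c_{j+1}.
\end{equation}
In case (a), these follow from $\rho^{-1}+\beta\rho=(1+\beta)z_0$ and
Lemma~\ref{lem:stationary}. In case (b), the first identity is \eqref{eq:F} for
$j<N$, and it is $c_{N-1}=z_0c_N$ for $j=N$. By \eqref{eq:FV},
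\begin{equation}\label{eq:cdiff}
 c_{j-1}-c_{j+1}=\frac{(1+\beta)(z_0^2-1)}{F_N(z_0)}\,v_{N-j-1}\qquad(1\le j\le N).
\end{equation}
This gives the second identity for $t\le N-2$. For $t=N-1$ both sides vanish.

We prove by induction on $t$ that
\begin{equation}\label{eq:induction}
 \ip{r_j}{\alpha x_*+y}=\alpha c_j\qquad(\alpha\in\R,\ y\in\KK_t,\ t\le j\le j_t).
\end{equation}
Note that $\R x_*+\KK_t\subset\HH_t$. For $t=0$, the claim is $\int F_j\dd\sigma_0=c_j$.

Assume the claim for some $t<N$. In case (b) it then holds for $j=N+1$ as well.
Indeed, $\|f(Z)w_s\|^2$ is a multiple of $\int f^2\dd\sigma_s$ by \eqref{eq:gram}. The
support of $\sigma_s$ therefore gives $F_{N+1-s}(Z)w_s=F_{N-1-s}(Z)w_s$ for $s\le t$, so
$r_{N+1}-r_{N-1}\perp\HH_t$.

Let $u=\alpha x_*+y$ with $y\in\KK_t$, and let $t+1\le j\le j_{t+1}$. Every inner product
on the right of Lemma~\ref{lem:round} is now known. By \eqref{eq:c},
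\[
 (1+\beta)\ip{r_j}{Z_{t,i}u}
 =\alpha\bigl[c_{j+1}+\beta c_{j-1}+(1-\beta)(c_{j-1}-c_{j+1})\bigr]
 =(1+\beta)z_0\ip{r_j}u .
\]
Since $H_{t,i}=\frac\Delta2(z_0I-Z_{t,i})$, this says that $r_j\perp H_{t,i}u$. Hence
\eqref{eq:induction} holds for $t+1$. Taking $t=j=N$ and using \eqref{eq:rnorm}
completes the proof.
\end{proof}

\section{The threshold and the main results}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Here $0<\beta<1$ and $\beta z_0<1$. Take any instance with $\|x_*\|=1$, and work with
square-integrable random vectors as in Proposition~\ref{prop:upper}. The $w_s$ in
\eqref{eq:expansion} are martingale differences, so terms with different $s$ are
orthogonal. Implied constants below depend only on $N$ and $\theta$. Put $t=N-3$,
$w=w_{t+1}$ and $\delta=\|Du_{N-1}\|$.

{A direction.} For $k=0,1,2$ and $j=t+1+k$, the relation
$(1+\beta)Z_tu_t=(1+\beta)Zu_t+w$ and \eqref{eq:F} give
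\begin{equation}\label{eq:three}
 \ip{F_k(Z)w}w=(1+\beta)\ip{r_j}{Z_tu_t}-\ip{r_{j+1}+\beta r_{j-1}}{u_t}.
\end{equation}
Add these identities with the weights $(\lambda_0,\lambda_1,\lambda_2)=(-\beta,1+\beta,-1)$. The left
side becomes
\[
 (1+\beta)\ip{(Z-Z^2)w}w\le(1+\beta)\|DZw\|\,\|w\|\le\delta\|w\| .
\]
The first inequality uses $z-z^2\le|z|\sqrt{1-z^2}$ on $[-1,1]$. The second holds
because $(1+\beta)DZw$ is an orthogonal component of $Du_{N-1}$.

On the right side, replace $r_{N+1}$ by $r_{N-1}$. By \eqref{eq:FV}, the change has
modulus $(1+\beta)|\ip{D^2u_{N-1}}{u_t}|=O(\delta)$. Collecting terms gives
\[
 \sum_{j=t}^N\ip{r_j}{y_j}\le O(\delta),
\]
where $y_t=\beta^2u_t$ and the other $y_j$ are fixed linear combinations of $u_t$ and
$Z_tu_t$.

{The perturbed method.} Let $\varepsilon>0$ be small. Run the recurrence again, with
iterates $u_j'$. For $t\le j<N$, add $\varepsilon y_j$ to $u'_j$ as soon as it is formed. Add
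$\varepsilon y_N$ to the final vector $Z_{N-1}u'_{N-1}-\beta u'_{N-2}$. Since $y_j$ involves only
rounds before $j$, the result is $P_\varepsilon x_*$ for a fixed ordered polynomial
$P_\varepsilon$.

Lemma~\ref{lem:energy} applies to each step between the additions. The addition
at $j<N$ changes $Q_j$ by $2\varepsilon\ip{r_j}{y_j}+O(\varepsilon^2)$. The last addition changes the
squared norm by $2\varepsilon\ip{r_N}{y_N}+O(\varepsilon^2)$, because the unperturbed final vector is
$r_N-\beta\xi_{N-1}$ and $\xi_{N-1}\perp y_N$. With $\delta'=\|Du'_{N-1}\|=\delta+O(\varepsilon)$, we obtain
\[
 \|P_\varepsilon x_*\|^2\le1+O(\varepsilon\delta')-(1-\theta)\delta'^2+O(\varepsilon^2)\le1+O(\varepsilon^2),
\]
uniformly over instances.

{The normalization.} Replace every $Z_s$ by $z_0$. An addition at time $j$ then
reaches the final vector with the factor $F_{N-j}(z_0)$. Define $c_j$ as in (b).
The first identity in \eqref{eq:c} and the identity \eqref{eq:cdiff} hold for every
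$\theta$. Reading the $y_j$ from \eqref{eq:three}, we find
\begin{align*}
 \frac{p_\varepsilon(z_0)}{F_N(z_0)}-1
 &=\varepsilon v_t\sum_{k=0}^2\lambda_k
   \bigl[(1+\beta)z_0c_j-c_{j+1}-\beta c_{j-1}\bigr]_{j=N-2+k}\\
 &=\varepsilon v_t\frac{(1-\beta^2)(z_0^2-1)}{F_N(z_0)}\sum_{k=0}^2\lambda_kv_{1-k}.
\end{align*}
The last sum equals $(1+\beta)(1-\beta z_0)>0$. The normalization thus grows at first
order in $\varepsilon$, while the norm grows at most at second order. For small $\varepsilon$, the
method $P_\varepsilon/p_\varepsilon(z_0)$ has the asserted error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:reduction}, \ref{prop:instance} and \ref{prop:orthogonality}
give $\EN^2\ge(1-\varepsilon)c_N^2$ for every $\varepsilon>0$. Choice (a) yields $\EN\ge\rho^N$, with
identically distributed matrices. Choice (b) yields $\EN\ge1/F_N(z_0)$ for
$\theta\le1/\kappa$. Proposition~\ref{prop:upper} gives $\EN\le1/F_N(z_0)$.

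The characteristic roots of \eqref{eq:F} at $z_0$ are $\rho^{-1}$ and $\beta\rho$. Hence
\[
 F_N(z_0)=C^{-1}\rho^{-N}+(1-C^{-1})(\beta\rho)^N,\qquad
 C=1+\frac{\beta(1-\rho^2)}{1-\beta^2\rho^2}\in[1,2].
\]
This completes (i). If $\theta=1$, then $C=1$, which completes (ii). Part (iii) is
Proposition~\ref{prop:strict}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exactness}]
Let $P$ be the ordered polynomial of the method and $\mathsf e$ its worst-case error.
The conditions on the $Z_{t,i}$ do not depend on $z_0$. For $y>1$, the polynomial
$P/p(y)$ is therefore a method with worst-case error $\mathsf e/p(y)$ on an interval
whose parameter $z_0$ equals $y$. For large $y$ that interval satisfies the
hypothesis of Theorem~\ref{thm:main}(ii), so $\mathsf e\ge p(y)/F_N(y)$. As $y\to\infty$,
this tends to
\[
 \frac{2^{N-1}\epsilon_N^\star}{(1+\beta)^{N-1}}=(1+\theta)^{N-1}\epsilon_N^\star .
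\]
The remaining claims follow from \eqref{eq:parameters} and
$\rho_0^{-1}=z_0+\sqrt{z_0^2-1}=1+2/(\sqrt\kappa-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
The bounds on $N$ restate Theorem~\ref{thm:main}(i). They show that the limit in
$\varepsilon$ equals $\frac\kappa2(\chi^2/2+\chi/b)$. Now
$\cosh\chi-1+b^{-1}\sinh\chi=2/(\kappa-1)$, and $\chi\le\log(1/\rho_0)\to0$ uniformly in $b$.
\end{proof}

\section{The commuting case}\label{app:commuting}

\begin{proof}[Proof of Theorem~\ref{thm:commuting}]
{Ellipses.} Write $z=\cosh(\psi+\mathrm i\varphi)$ with $\psi\ge0$, and put
$h(\psi)=1+\theta^{-1}\sinh^2\psi$. For $|x|<1$, the identity
$|z-x|^2=(1-x^2)\sinh^2\psi+(\cos\varphi-x\cosh\psi)^2$ gives
\begin{equation}\label{eq:ellipse}
 h(\psi)\le1+\frac{|z-x|^2}{\theta(1-x^2)},
\end{equation}
with equality at $x=\cos\varphi/\cosh\psi$.

Let $\psi_0=\log(1/\rho_0)$. If $2\theta<1-\rho_0^2$, define $\psi_1\in(0,\psi_0)$ by
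$e^{-2\psi_1}=1-2\theta$; then $h(\psi_1)e^{-2\psi_1}=1-\theta$. Otherwise put $\psi_1=\psi_0$. Let
$\alpha=h'(\psi_1)/(2h(\psi_1))$. The sign of $1-\alpha$ is that of $2\theta-1+e^{-2\psi_1}$, so
$0<\alpha\le1$, with $\alpha=1$ in the first case. In both cases,
\[
 \rc^{-2}=h(\psi_1)e^{2(\psi_0-\psi_1)}=h(\psi_1)e^{2\alpha(\psi_0-\psi_1)} .
\]
With $y=e^{2\psi}$, the derivative of $e^{-2\alpha\psi}h(\psi)$ has the sign of
$(1-\alpha)y^2+\alpha(2-4\theta)y-(1+\alpha)$. This function of $y$ is convex, negative at $0$,
and zero at $e^{2\psi_1}$. Hence $e^{-2\alpha\psi}h(\psi)$ is minimal at $\psi_1$.

{Upper bound.} Let $n=\lfloor\alpha N\rfloor$ and $p=T_n/T_n(z_0)$. Since
$|T_n(z)|\le e^{n\psi}$ and $T_n(z_0)\ge\frac12e^{n\psi_0}$,
\[
 |p(z)|^2\le4\rho_0^{-2}e^{2\alpha N(\psi-\psi_0)}\le4\rho_0^{-2}\rc^{2N}h(\psi)^N .
\]
Apply the polarization $P$ of $p$ to $Z_0,\dots,Z_{N-1}$. In one coordinate of the
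common basis, these are independent scalars with a mean $x$ and variances at
most $\nu=\theta(1-x^2)$. Put $a_k=p^{(k)}(x)/k!$. In the expansion of $P$ at
$(x,\dots,x)$, each product of $k$ distinct centered variables has the coefficient
$a_k/\binom Nk$. These products are orthogonal, so
\[
 \Ex P^2\le\sum_{k=0}^N\binom Nk^{-1}a_k^2\nu^k
 =(N+1)\int_{\mathbb C}\frac{|p(x+\sqrt\nu\,\zeta)|^2}{(1+|\zeta|^2)^N}
 \,\frac{\mathrm d^2\zeta}{\pi(1+|\zeta|^2)^2}.
\]
The equality follows from the beta integral, and the measure on the right has
mass one. At $z=x+\sqrt\nu\,\zeta$ we have $h(\psi)\le1+|\zeta|^2$. This is \eqref{eq:ellipse} if
$|x|<1$, and it is trivial if $x=\pm1$. Thus $\Ex P^2\le4(N+1)\rho_0^{-2}\rc^{2N}$ in
every coordinate, which proves the upper bound.

{Lower bound.} For $|x|<1$, take the scalars $Z_{t,i}=x+\sqrt\tau(s_{t,i}-x)$, where
the $s_{t,i}$ are independent signs of mean $x$. They lie in $[-1,1]$ and have
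variance $\tau(1-x^2)$. Expand an ordered polynomial $P$ in orthonormal products of
the centered variables, with at most one factor from each round. Evaluating
at $Z_{t,i}=z$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 |p(z)|^2\le\Ex_xP^2\,\Bigl(1+\frac{|z-x|^2}{\theta(1-x^2)}\Bigr)^N .
\end{equation}
The function $\zeta^{-N}p((\zeta+\zeta^{-1})/2)$ is analytic for $|\zeta|\ge e^{\psi_1}$, including at
infinity. By Poisson's formula there is a probability measure $\omega$ on the
ellipse $\psi=\psi_1$, independent of $p$, with
\[
 |p(z_0)|^2\le e^{2N(\psi_0-\psi_1)}\int|p|^2\dd\omega .
\]
If $\psi_1=\psi_0$, this measure is the point mass at $z_0$. Let $\sigma$ be the image of
$\omega$ under $z\mapsto\cos\varphi/\cosh\psi_1$. By \eqref{eq:cs} and the equality case of
\eqref{eq:ellipse},
\[
 \int\Ex_xP^2\dd\sigma(x)\ge\rc^{2N}\qquad\text{whenever }p(z_0)=1 .
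\]
The integrand is a polynomial in $x$ of degree at most $2N$. By Carath\'eodory's
theorem we may therefore take $\sigma$ finitely supported in $(-1,1)$.

Form a diagonal instance with $m$ independent coordinates for each atom $x$, and
give $x_*$ the entry $\sqrt{\sigma(\{x\})/m}$ in each of them. Fix $\eta>0$. There are
finitely many atoms and sign patterns. With probability tending to one as
$m\to\infty$, each pattern occurs at each atom with at least $1-\eta$ times its expected
frequency. On this event, $\|Px_*\|^2\ge(1-\eta)\rc^{2N}$ simultaneously for all $P$
with $p(z_0)=1$. Proposition~\ref{prop:reduction} now gives $\EN^{\rm com}\ge\rc^N$.

{Comparison.} Let $\theta<1$. If $2\theta\ge1-\rho_0^2$, then $\rc<\rho$ because
\[
 z_0^2-1=(1+\theta^2)\sinh^2\chi+2\theta\sinh\chi\cosh\chi>\theta(\rho^{-2}-1).
\]
Suppose instead that $2\theta<1-\rho_0^2$. The function $(1+\theta)y+(1-\theta)/y$ increases
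for $y\ge1$ and equals $2z_0$ at $y=1/\rho$. At $y=1/\rc>1$ it equals
\[
 2z_0\sqrt{1-\theta}\,\Bigl(1+\frac\theta{1+\rho_0^2}\Bigr)
 \ge2z_0\,\frac{2-\theta}{2\sqrt{1-\theta}}>2z_0 .
\]
Hence $\rc<\rho$ in this case too.
\end{proof}

\end{document}
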